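\documentclass[letterpaper,conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{theorem}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newenvironment{myproof}{\noindent{\it Proof:}\ }{\hfill$\blacksquare$\medskip}
\newcommand{\myparagraph}[1]{\medskip\noindent{\it #1.}}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\law}{\mathrm{law}}
\newcommand{\av}{\mathrm{av}}
\newcommand{\Zin}{Z_{\mathrm{in}}}

\title{\LARGE \bf The Memory Cost of Acceleration in Decentralized Dynamic Optimization}
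\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how much the nodes of a network must remember to track the minimizer of a sum of time-varying, smooth, strongly convex functions of $p$ variables. In each time slot a node has unrestricted access to its current function and takes part in $K$ rounds of communication. It then keeps only a bounded number of bits. The optimal solution stays bounded and moves by at most $\sigma$ per slot, while the Hessians may change arbitrarily between fixed bounds with ratio $\kappa$. Suppose that $\kappa$ is large, that $K$ is at most the diameter $D$, that the network has three large groups of nodes at mutual distance $\Omega(D)$, and that the optimal local gradients may drift quickly. We prove that in high dimension every randomized method whose memory and messages have $o(p^2)$ bits has worst-case steady state error $\Omega(\kappa\sigma D/K)$ on quadratics. On general functions the same bound holds for $2^{o(p)}$ bits. Both thresholds have the right order: memories of $O(p^2)$ and $2^{O(p)}$ bits, respectively, give error $O(\sqrt\kappa\,\sigma D/K)$ with $O(p)$-bit messages. Below the thresholds, and for every gradient drift above an explicit level, we determine the minimax error up to constant factors and attain it with $O(p)$ bits.
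\end{abstract}

\section{Introduction}

We study a connected network of $n$ nodes that has to follow the solution of a changing optimization problem. At time $t\in\mathbb{N}$ node $i$ is handed a function $f_{i,t}:\R^p\to\R$, and every node wants to estimate
\begin{equation}\label{eq:prob}
x_t^*:=\argmin_{x\in\R^p} f_t(x),\qquad f_t:=\frac1n\sum_{i=1}^n f_{i,t},
\end{equation}
by talking to its neighbors. The local Hessians lie between $m\Id$ and $M\Id$, and $\kappa:=M/m$. The network has diameter $D$, and $K$ communication rounds fit in one time slot. Thus $\tau:=D/K$ measures the time needed to cross the network. Problems of this form model estimation and control with streaming data \cite{ling,simonetto,yuan}.

If the functions do not change, acceleration reduces the dependence on the condition number from $\kappa$ to $\sqrt\kappa$. This is optimal among methods whose iterates stay in the span of locally computable vectors \cite{arjevani,scaman}, even if local Hessians may be inverted \cite{arjevani}. Static acceleration costs only a few extra vectors of memory.

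Dynamic methods take a few steps on each function and then move on \cite{ling,simonetto,yuan,esom}. The dynamic exact second-order method (ESOM) of Mokhtari, Shi, Ling, and Ribeiro \cite{esom} evaluates a local Hessian in every slot, uses it in an approximate Newton step, and discards it. Its error is bounded in terms of the drift $\sigma$ of the minimizer and the drift $\zeta$ of the local gradients at the minimizer. The experiments in \cite{esom} favor second-order information, but the analysis does not say what that information can buy. For a single agent, Madden, Becker, and Dall'Anese \cite{madden} show that gradient descent has error of order $\kappa\sigma$. They reach $\sqrt\kappa\,\sigma$, which is optimal for first-order span methods, by continuing to query an old function for about $\sqrt\kappa$ steps. In a network that observes its functions only as they arrive, an old function has to be stored. We ask whether this storage is necessary.

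We prove that it is, and we find how much is needed. Assume that $\zeta\ge\sqrt{mM}\sigma$, that $\kappa\min\{1,\tau\}^2$ exceeds a constant, that the optimal solution is bounded, and that the network has three groups of $\Omega(n)$ nodes at mutual distance $\Omega(D)$. For large $p$, the minimax tracking error of methods with small memory and messages then has order
\begin{equation}\label{eq:E}
\cE(\tau):=\tau\sigma\min\Big\{\kappa,\ \kappa\tau,\ \kappa^{1/4}\sqrt{\zeta/(m\sigma)}\Big\}.
\end{equation}
Here ``small'' means anything between $O(p)$ and $o(p^2)$ bits for quadratics, and anything between $O(p)$ and $2^{o(p)}$ bits for general functions. The lower bound allows arbitrary local computation and randomization, and makes no span assumption. If the groups are more than $2K$ hops apart, it also allows messages of any size. For $K\le D$ and large $\zeta$ the error \eqref{eq:E} is $\kappa\tau\sigma$, so none of these methods improves on the order attained by gradient descent. In contrast, nodes that keep one Hessian reach $O(\sqrt\kappa\,\tau\sigma)$ on quadratics, and on functions with Lipschitz Hessians when the drift and the initial error are small. In this regime, then, Hessians improve the worst case only when they are remembered.

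Known memory lower bounds in convex optimization concern the number of oracle queries to a fixed nonsmooth function \cite{marsden,blanchard,menart}. Related bounds concern regression from random samples \cite{sharan} and continual learning \cite{chen}. Acceleration is also known to fail for first-order oracles that satisfy only inequalities relative to the minimizer \cite{guille}. To our knowledge, no earlier result ties tracking error to memory. Our instances combine the alternating chains of \cite{arjevani,scaman} with pointer chasing \cite{nisan}, which is run on a network as in \cite{nanongkai}. The new elements are a tree of chains that take turns holding the minimizer in place, and an information inequality whose losses add up along the tree instead of multiplying. Its proof conditions on random samples, in the spirit of correlation rounding \cite{rt}.

We first define methods with bounded memory (Section \ref{sec:problem}) and describe two of them (Section \ref{sec:methods}). We then state the lower bound and the matching guarantees (Section \ref{sec:analysis}), construct the instances behind the lower bound (Section \ref{sec:hard}), and list the questions that remain (Section \ref{sec:conclusions}).

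\myparagraph{\bf Notation} The Euclidean norm is $\|\cdot\|$, and $\|y\|_\av^2:=\frac1n\sum_i\|y_i\|^2$ for a collection $y=(y_1,\dots,y_n)$. Mutual information is $I(\cdot\,;\cdot\mid\cdot)$, relative entropy is $\KL$, and logarithms are natural. The letters $c$ and $C$, with or without subscripts, denote positive absolute constants.

\section{Problem formulation}\label{sec:problem}

Each slot $t$ consists of $K$ synchronous rounds. Node $i$ enters the slot with a stored state and may inspect $f_{i,t}$ in any way. In each round it broadcasts a message to its neighbors. After the last round it outputs $x_{i,t}\in\R^p$ and stores a new state. Messages, output, and new state are arbitrary measurable functions of $f_{i,t}$, the old state, and the messages received so far in the slot. Whatever is not stored is lost, including $f_{i,t}$.

We call this an \emph{$(S,B)$-method} if states have $S\ge1$ bits and messages have $B$ bits. We count bits because a single exact real number can encode a whole Hessian. Workspace within a slot is free. The rules may depend on $t$, the graph, all problem parameters, and shared randomness. The functions are fixed in advance, independently of this randomness. The \emph{tracking error} of a method on a sequence of functions is
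\begin{equation}\label{eq:err}
\limsup_{t\to\infty}\ \E\Big[\frac1n\sum_{i=1}^n\|x_{i,t}-x_t^*\|^2\Big]^{1/2}.
\end{equation}

Write $y_{i,t}^*:=\nabla f_{i,t}(x_t^*)$ for the optimal local gradients, which sum to zero. We measure change through
\begin{equation}\label{eq:drift}
\|x_t^*-x_{t-1}^*\|\le\sigma,\qquad \|y_t^*-y_{t-1}^*\|_\av\le\zeta .
\end{equation}
After normalization by $\sqrt n$, these are the two terms of the optimality drift in \cite{esom}. As in that paper, the change of the Hessians from one slot to the next is not restricted.

\section{Tracking with short and long memory}\label{sec:methods}

Both of our methods divide time into periods of $s$ slots, and they output during a period the estimate $x$ available at its start. Initially $x=0$. Both use the following result of Taylor and Drori.

\begin{lemma}[{\cite[Thm.~3 and its proof]{item}}]\label{lem:item}
Let $f$ be $m$-strongly convex with $M$-Lipschitz gradient and minimizer $x^*$, where $m<M$. There is a method that keeps a constant number of vectors, forms fixed linear combinations of iterates and gradients, and after $N$ gradient evaluations maps $x$ to a point $\mathcal A_N(f,x)$ with
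\begin{equation}\label{eq:item}
\|\mathcal A_N(f,x)-x^*\|\le(1+N^2/\kappa)^{-1/2}\|x-x^*\|.
\end{equation}
\end{lemma}

The \emph{short-memory method} performs $N$ network averages per period, with
\begin{equation}\label{eq:short}
N=\max\Big\{1,\Big\lfloor\frac{K}{2D}\Big\rfloor\Big\},\quad s=\Big\lceil\frac{2D}{K}\Big\rceil,\quad \rho^2=\frac{\sqrt{mM}\,\zeta}{\sigma}.
\end{equation}
It is summarized in Algorithm \ref{alg}. When the gradient drift is large, it takes gradient steps. Otherwise it takes multiplier steps, in the partial inverse form of Spingarn \cite{spingarn}, and averages them with weights $\omega_k=2(N-k+1)/(N(N+1))$. For quadratics, Step 6 is a regularized local Newton step.

\begin{algorithm}[t]{\small
\caption{One period of the short-memory method at node $i$}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Common estimate $x$ and dual variable $y_i$, both initially $0$. The period starts in slot $t$.
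\IF{$\rho>4M/N$}
\STATE $x\leftarrow\mathcal A_N(f_t,x)$, using one average per gradient of $f_t$
\ELSE
\STATE $x^0=x$ and $y_i^0=y_i$
\FOR{$k=1,\dots,N$}
\STATE $u_i=\argmin_u f_{i,t}(u)-\langle y_i^{k-1},u\rangle+\frac\rho2\|u-x^{k-1}\|^2$
\STATE $g_i=\nabla f_{i,t}(u_i)$
\STATE $x^k=\frac1n\sum_j u_j$ and $y_i^k=g_i-\frac1n\sum_j g_j$
\ENDFOR
\STATE $(x,y_i)\leftarrow\sum_{k=1}^N\omega_k(x^k,y_i^k)$
\ENDIF
\end{algorithmic}}
\end{algorithm}

The \emph{model-based method} uses
\begin{equation}\label{eq:long}
N=\lceil4\sqrt\kappa\rceil,\qquad s=\lceil 2DN/K\rceil .
\end{equation}
In the first slot $t$ of a period, node $i$ stores a model of $f_{i,t}$. The model is either the second-order Taylor polynomial at $x$ or a table of gradient values. During the period the network applies $\mathcal A_N$ to the average of the models, starting from $x$. This is the long-step idea of \cite{madden}, with a stored model in place of continued access to an old function.

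\subsection{Decentralized implementation}

Fix a breadth-first spanning tree. Partial sums reach the root in $D$ rounds, and the average returns in $D$ more. Each node holds a constant number of vectors while this happens. In Algorithm \ref{alg} either $s=1$ or $N=1$, so $f_{i,t}$ is evaluated only in slot $t$. Stored and transmitted quantities are rounded to finite nets, as described in Appendix \ref{app:upper}.

\section{Tracking error analysis}\label{sec:analysis}

We work under the following conditions.

\begin{assumption}\label{as:convex}
Each $f_{i,t}$ is twice differentiable with $m\Id\preceq\nabla^2f_{i,t}\preceq M\Id$, where $0<m<M$.
\end{assumption}

\begin{assumption}\label{as:drift}
The bounds \eqref{eq:drift} hold with $\sigma>0$. Moreover, $\|x_t^*\|\le R$ and $\|y_t^*\|_\av\le MR$ for a known $R\ge\kappa\tau\sigma$.
\end{assumption}

\begin{assumption}\label{as:graph}
There are node sets $V_1,V_2,V_3$, each of size at least $\beta n$, at mutual distance at least $\Delta\ge1$.
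\end{assumption}

The radius $R$ is needed only so that finitely many bits can describe the solution. Assumption \ref{as:graph} is used only for the lower bound. Every graph with $n\ge3$ satisfies it with $\Delta=1$ and $\beta=1/5$. Paths, cycles, square grids, and complete graphs satisfy it with $\Delta\ge\beta D$ for an absolute constant $\beta$. Our main result is the following.

\begin{thm}\label{thm:lower}
Let Assumption \ref{as:graph} hold and put $\tau_0:=\Delta/K$. Suppose that $\zeta\ge\sqrt{mM}\sigma$ and $\beta\kappa\min\{1,\tau_0\}^2\ge C$. Consider a randomized $(S,B)$-method and set $\bar S:=\max\{S,B\}$. If $\Delta>2K$, we may instead allow unrestricted messages and set $\bar S:=S$. In each of the following cases there is a sequence of functions that satisfies Assumptions \ref{as:convex} and \ref{as:drift} and on which the tracking error is at least $c\beta\,\cE(\tau_0)$.
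\begin{itemize}
\item[(a)] $\bar S\le c\,p^2/(n^3\kappa^6)$. The functions can be taken quadratic.
\item[(b)] $\log(n\kappa\bar S)\le c\,p/\kappa^2$. The functions can be taken infinitely differentiable, with Lipschitz Hessians.
\end{itemize}
\end{thm}

\begin{myproof}
See Appendix \ref{app:lower}.
\end{myproof}

Case (a) applies in high dimension to finite-precision implementations of dynamic ESOM, dynamic ADMM \cite{ling}, and gradient tracking \cite{yuan}, however they are tuned. It also applies to limited-memory quasi-Newton methods and to methods that keep low-rank sketches of their Hessians. The next theorem shows that the bound is attained with linear memory.

In Theorems \ref{thm:short} and \ref{thm:long}, the constants hidden in $O(p)$, $O(p^2)$, and $2^{O(p)}$ may depend on all parameters other than $p$.

\begin{thm}\label{thm:short}
Let Assumptions \ref{as:convex} and \ref{as:drift} hold with $\zeta\ge\sqrt{mM}\sigma$ and $\kappa\tau^2\ge1$. On every connected graph, the short-memory method can be run with $S,B=O(p)$, and its tracking error is at most $C\,\cE(\tau)$.
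\end{thm}

\begin{myproof}
See Appendix \ref{app:upper}.
\end{myproof}

The three terms of \eqref{eq:E} have distinct meanings. The first is the error of gradient descent. The second shows that $K>D$ rounds per slot improve it by the factor $(K/D)^2$. The third is the price of gradient drift. For $K\le D$ it gives $\sqrt\kappa\,\tau\sigma$ at $\zeta=\sqrt{mM}\sigma$, then $\kappa^{3/4}\tau\sigma$ at $\zeta=M\sigma$, and $\kappa\tau\sigma$ from $\zeta=\kappa^{3/2}m\sigma$ on. A method with enough memory does not pay this price.

\begin{thm}\label{thm:long}
Let Assumptions \ref{as:convex} and \ref{as:drift} hold with $\kappa\tau^2\ge1$ and any $\zeta$. On every connected graph, the model-based method has tracking error at most $55\sqrt\kappa\,\tau\sigma$, with $B=O(p)$ and with the following memory.
\begin{itemize}
\item[(a)] $S=O(p^2)$, if the local Hessians are $L$-Lipschitz with $L\sqrt\kappa\,\tau\sigma\le m/110$ and $L\|x_1^*\|\le2m/5$. This includes all quadratics.
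\item[(b)] $S=2^{O(p)}$, without further conditions.
\end{itemize}
\end{thm}

\begin{myproof}
See Appendix \ref{app:upper}.
\end{myproof}

Theorem \ref{thm:lower}(b) shows that part (a) would fail without some bound on $L$. Together, the three theorems give the minimax error and the memory needed for acceleration.

\begin{corollary}\label{cor}
Let Assumption \ref{as:graph} hold with $\Delta\ge\beta D$. Suppose that $\zeta\ge\sqrt{mM}\sigma$ and $\beta^3\kappa\min\{1,\tau\}^2\ge C$. Fix all parameters other than $p$, let $p\to\infty$, and consider sequences that satisfy Assumptions \ref{as:convex} and \ref{as:drift}.
\begin{itemize}
\item[(i)] Let $S/p$ and $B/p$ tend to infinity. If $S,B=o(p^2)$, the minimax tracking error over quadratic sequences is eventually between $c\beta^3\cE(\tau)$ and $C\cE(\tau)$. If $S,B=2^{o(p)}$, the same holds over all sequences.
\item[(ii)] Suppose also that $K\le D$, $\zeta\ge\kappa^{3/2}m\sigma$, and $\beta^3\sqrt\kappa\ge C$. With $O(p)$-bit messages, the memory needed to guarantee error $55\sqrt\kappa\,\tau\sigma$ is $\Theta(p^2)$ bits for quadratics and $2^{\Theta(p)}$ bits in general.
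\end{itemize}
\end{corollary}

\begin{myproof}
Since $\tau_0\ge\beta\tau$, we have $\cE(\tau_0)\ge\beta^2\cE(\tau)$. Part (i) follows from Theorems \ref{thm:lower} and \ref{thm:short}. In part (ii) we have $\cE(\tau)=\kappa\tau\sigma$, and $c\beta^3\kappa>55\sqrt\kappa$ once $C$ is large. Theorem \ref{thm:lower} then gives the lower bounds on memory, and Theorem \ref{thm:long} gives the upper bounds.
\end{myproof}

\section{Hard instances}\label{sec:hard}

The instances live on a tree with a center and $J$ legs of length $\ell$. Each vertex has a random label. Adjacent labels are related by a random map that only one group of nodes can see. The minimizer encodes all labels, but the functions display only labels at the tips of the legs. At any time one or two legs hold the center in place. The network can follow such a leg inward, but only at the speed at which it can pass information between $V_1$ and $V_2$. Before it arrives, the last edge of the leg is removed and the next leg takes over. To finish the chase, the network would have had to memorize that edge. The conditioning permits about $\kappa/\ell^2$ legs, and each lasts about $\ell\tau_0$ slots. The minimizer can therefore travel unobserved for about $\kappa\tau_0/\ell$ slots.

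\myparagraph{Parameters} Put $T_*:=\tau_0\kappa^{3/4}\sqrt{m\sigma/\zeta}$. For small constants $c_1$ and $c_2$, let
\begin{align*}
T_0&=\lceil\max\{\tau_0,c_1\sqrt\beta\,T_*\}\rceil, & W&=\lceil4T_0/\tau_0\rceil,\\
\ell&=4W+2, & J&=\lfloor\beta\kappa/(300\ell^2)\rfloor,\\
\Lambda&=J\ell, & T&=(J-1)T_0,\\
q&=\lfloor p/(\Lambda+1)\rfloor, & X&=c_2\beta\,\cE(\tau_0),\\
\lambda&=1+1/\ell, & \eta&=1/(n\kappa^3).
\end{align*}

\myparagraph{The tree} The vertices are a center $o$ and the pairs $(j,k)$ with $1\le j\le J$ and $1\le k\le\ell$. The vertex $(j,\ell)$ is the \emph{tip} of leg $j$. Edge $(j,k)$ joins vertex $(j,k)$ to its inner neighbor $(j,k-1)$, where $(j,0):=o$. It is owned by group $V_3$ if $k=1$, by $V_1$ if $k$ is even, and by $V_2$ otherwise. Split $x\in\R^p$ into blocks $x_a\in\R^q$, one for each vertex $a$, and leftover coordinates. Put $\xi_o=1$ and $\xi_a=\Lambda^{-1/2}$ for $a\ne o$, and write $u_a:=x_a/\xi_a$.

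\myparagraph{Labels} Each edge $e$, with inner end $a$ and outer end $b$, carries a random map $Z_e$. The maps, the label $v_o$, and the noise vectors below are independent. There are two cases, matching those of Theorem \ref{thm:lower}.
\begin{itemize}
\item[(a)] $v_o$ is uniform on the unit sphere of $\R^q$, $Z_e$ is a Haar orthogonal matrix, and $v_b=Z_ev_a+\eta g_e$ with $g_e\sim\mathcal N(0,\Id/q)$.
\item[(b)] $\cU$ is a maximal set of unit vectors in $\R^q$ whose pairwise inner products are at most $1/(6\ell)$ in absolute value. The label $v_o$ is uniform on $\cU$, $Z_e$ is a uniform permutation of $\cU$, and $v_b=Z_ev_a$.
\end{itemize}
Let $\bar v_a$ be the labels obtained without noise, so that $\bar v=v$ in case (b). Let $\bar x:=(\xi_a\bar v_a)_a$, with zero leftover coordinates. Then $\|\bar x\|=\sqrt2$.

\myparagraph{Links} Orient an edge $e$ from $a$ to $b$, in either direction. Let $Z$ be $Z_e$ if $a$ is the inner end and $Z_e^{-1}$ otherwise, so that $\bar v_b=Z\bar v_a$. In case (a) define
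\[
\psi_{ab}(u_a,u_b):=\frac\ell2\|\lambda Zu_a-u_b\|^2.
\]
In case (b) put $\gamma_v:=(\lambda v,-Zv)$ for $v\in\cU$, and consider
\begin{equation}\label{eq:link}
u\ \mapsto\max_{\gamma\in\mathrm{conv}\{\gamma_v\}}\ \langle\gamma,u\rangle-\frac{\|\gamma\|^2}{10\ell},\qquad u=(u_a,u_b).
\end{equation}
This is a smooth convex interpolant of the kind used in \cite{thg}. Let $\psi_{ab}$ be its convolution with a smooth probability density of sufficiently small compact support.

\myparagraph{Modes} For $1\le j\le J$, mode $j$ deletes the edges $(j',1)$ with $j'<j$. The resulting forest is rooted at the tips of legs $1,\dots,j$. Working up from the leaves, define
\begin{equation}\label{eq:w}
w_a:=m\xi_a^2+\lambda\sum_{b\text{ child of }a}w_b .
\end{equation}
For $i\in V_P$, with $P\in\{1,2,3\}$, let
\begin{align}\label{eq:mode}
f_i^{(j)}(x):={}&\frac m2\|x\|^2-\sum_{\text{roots }a}w_a\langle v_a,u_a\rangle\nonumber\\
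&+\frac n{|V_P|}\sum_{a\to b\text{ owned by }V_P}w_b\,\psi_{ab}(u_a,u_b),
\end{align}
where $a\to b$ runs over edges from parent to child. For nodes outside the three groups, the last sum is omitted.

\myparagraph{An episode} An episode has slots $0,\dots,2T-1$. In slot $0$ all functions equal $\frac m2\|x\|^2$. For $1\le j<J$, \emph{phase} $j$ consists of the slots $t=(j-1+\alpha)T_0$ with $0<\alpha\le1$. In such a slot put $\hat f_{i,t}:=(1-\alpha)f_i^{(j)}+\alpha f_i^{(j+1)}$. For $t>T$ put $\hat f_{i,t}:=f_i^{(J)}$. Finally, for $1\le t<2T$, let
\begin{equation}\label{eq:episode}
f_{i,t}(x):=\theta_t^2\,\hat f_{i,t}(x/\theta_t),\qquad\theta_t:=X\Big(1-\frac{|t-T|}{T}\Big).
\end{equation}
Call an episode \emph{good} if $\|g_e\|\le2$ for all $e$. In case (b) every episode is good.

\begin{lemma}\label{lem:instance}
Under the hypotheses of Theorem \ref{thm:lower}, the constants can be chosen so that
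\begin{equation}\label{eq:params}
\ell\ge18,\quad J\ge2,\quad\Lambda\ell\le\frac{\beta\kappa}{300},\quad T(K+1)\le n\kappa .
\end{equation}
Any concatenation of good episodes satisfies Assumptions \ref{as:convex} and \ref{as:drift}. In a good episode, the center block of $x_T^*$ is within $X/4$ of $Xv_o$.
\end{lemma}

\begin{myproof}
See Appendix \ref{app:instance}.
\end{myproof}

It remains to show that $v_o$ stays hidden. The next lemma compares two observers who share some side information $Y$. One knows the map $Z$ of an edge but not its outer label $v'$. The other knows $v'$ but has forgotten $Z$. If $Y$ says little about $Z$, then the second observer learns little more from $(v',Y)$ than the first learns from $Y$.

\begin{lemma}\label{lem:transfer}
Let $Z$ be a random map as in case (a) or (b), independent of a pair $(h,\Gamma)$, where $h$ includes a label $v$. In case (a) let $v'=Zv+\eta g$, where $g\sim\mathcal N(0,\Id/q)$ is independent of $(Z,h,\Gamma)$ and $\E\|v'\|^2\le2$. In case (b) let $v'=Zv$. Let $Y$ be any random variable with $I(Z;Y\mid\Gamma)\le H$. Then for every integer $r\ge1$, with $r\le q/2$ in case (a),
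\begin{equation}\label{eq:transfer}
I(h;v',Y\mid\Gamma)\le I(h,v';Y\mid Z,\Gamma)+\frac Hr+\chi(r).
\end{equation}
Here $\chi(r):=\log q+r+\frac r2\log\frac q{r\eta^2}$ in case (a), and $\chi(r):=\log r$ in case (b).
\end{lemma}

\begin{myproof}
See Appendix \ref{app:transfer}.
\end{myproof}

The first term on the right of \eqref{eq:transfer} has coefficient one. We can therefore apply the lemma once for each vertex and add up the losses.

\begin{lemma}\label{lem:hidden}
Fix a deterministic method as in Theorem \ref{thm:lower}, and fix the states of all nodes at the end of slot $0$. Put $H:=n^2\kappa\bar S$. For every node $i$ and every $r$ allowed in Lemma \ref{lem:transfer},
\begin{equation}\label{eq:hidden}
I(v_o;x_{i,T})\le\Lambda\big(H/r+\chi(r)\big).
\end{equation}
\end{lemma}

\begin{myproof}
See Appendix \ref{app:hidden}.
\end{myproof}

\begin{remark}
The proof counts only the bits produced during one episode. Theorem \ref{thm:lower} therefore remains true if nodes keep all their earlier states and merely add $S$ bits per slot. In particular, it covers finite-precision methods that take a bounded number of gradients per slot and keep their entire history.
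\end{remark}

\section{Conclusions}\label{sec:conclusions}

Static acceleration needs only a few vectors of memory, but accelerated tracking can need far more. In the regime of Corollary \ref{cor}(ii), it needs $\Theta(p^2)$ bits for quadratics and $2^{\Theta(p)}$ bits for general smooth and strongly convex functions. Below these thresholds, and under the hypotheses of Corollary \ref{cor}, the minimax error has the order \eqref{eq:E}, and a method with linear memory attains it. Dynamic second-order methods already compute Hessians, and our results identify a provable gain from keeping them.

We have not determined the minimax error for $\zeta<\sqrt{mM}\sigma$, or on graphs that lack three large groups at distance $\Omega(D)$. The memory thresholds are sharp in $p$, but we have not optimized their dependence on $n$ and $\kappa$. Our methods also assume a spanning tree and known problem parameters.

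\section{APPENDIX}

\subsection{Proof of Lemma \ref{lem:instance}}\label{app:instance}

\myparagraph{Parameters} Since $T_0\ge\tau_0$, we have $18\le\ell\le22T_0/\tau_0$. The hypothesis on $\zeta$ gives $T_*\le\tau_0\sqrt\kappa$, so
\[
T_0/\tau_0\le 1+1/\tau_0+c_1\sqrt{\beta\kappa}\le(2C^{-1/2}+c_1)\sqrt{\beta\kappa}.
\]
Hence $J\ge2$ for small $c_1$ and large $C$, and then $J-1\ge\beta\kappa/(900\ell^2)$. The bound on $\Lambda\ell=J\ell^2$ is immediate. Also $T(K+1)\le2JT_0K\le JW\Delta/2\le n\kappa$. This proves \eqref{eq:params}.

We have $\cE(\tau_0)=\kappa\tau_0^2\sigma/\max\{1,\tau_0,T_*\}$ and $T_0\le2\max\{1,\tau_0,T_*\}$. Thus, for a constant $c_3$,
\begin{align*}
T\sigma&\ge2c_3\beta\kappa\tau_0^2\sigma/T_0\ge c_3\beta\,\cE(\tau_0),\\
T_0\zeta/\sqrt{mM}&\ge c_1\sqrt\beta\,\tau_0\kappa^{1/4}\sqrt{\sigma\zeta/m}\ge c_1\beta\,\cE(\tau_0).
\end{align*}
Since $\cE(\tau_0)\le\kappa\tau\sigma\le R$, a small $c_2$ ensures that
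\begin{equation}\label{eq:X}
X\le\min\Big\{\frac{T\sigma}3,\ \frac{T_0\zeta}{12\sqrt{mM}},\ \frac R4\Big\}.
\end{equation}

\myparagraph{Links} We claim that in both cases
\begin{equation}\label{eq:psi}
0\preceq\nabla^2\psi_{ab}\preceq5\ell\,\Id,\qquad\nabla\psi_{ab}(\bar v_a,\bar v_b)=(\lambda\bar v_a,-\bar v_b).
\end{equation}
In case (a) this is a direct computation. In case (b), the function \eqref{eq:link} is convex. Its gradient is the projection of $5\ell u$ onto the convex hull, so it is $5\ell$-Lipschitz. This projection equals $\gamma_v$ whenever $\langle u-\gamma_v/(5\ell),\gamma_{\tilde v}-\gamma_v\rangle\le0$ for all $\tilde v\ne v$. At $u=(v,Zv)$ the inner product is at most
\[
\frac{\lambda+1}{6\ell}-\frac1\ell+\frac{\lambda^2+1}{5\ell}\Big(1+\frac1{6\ell}\Big)<0 .
\]
The gradient is therefore constant near $(v,Zv)$, and the convolution satisfies \eqref{eq:psi}. It is infinitely differentiable with a Lipschitz Hessian. Only finitely many functions can occur in case (b), so one Lipschitz constant serves for all of them.

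\myparagraph{Modes} Each forest has depth at most $2\ell$, and $\lambda^{2\ell}<7.5$. Since $\sum_a\xi_a^2=2$, unrolling \eqref{eq:w} gives
\[
w_a\le15m,\quad\sum_{\text{roots}}w_a\le15m,\quad\sum_aw_a\le15m(2\ell+1).
\]
The weights $w_b$ of the links at a vertex $a$ sum to at most $2w_a$, and $\xi_a^{-2}\le\Lambda$. By \eqref{eq:psi} and \eqref{eq:params}, the Hessian of the last term in \eqref{eq:mode} is at most $150m\ell\Lambda/\beta\le M/2\le M-m$. Convex combinations and the scaling in \eqref{eq:episode} preserve Hessian bounds, so Assumption \ref{as:convex} holds.

Suppose first that there is no noise. At $\bar x$, the derivative of $\frac1n\sum_if_i^{(j)}$ with respect to $u_a$ is
\[
\Big(m\xi_a^2-w_a+\lambda\sum_{b\text{ child of }a}w_b\Big)\bar v_a=0 .
\]
The term $-w_a$ comes from the parent link, or from the linear term if $a$ is a root. Hence $\bar x$ is the minimizer in every mode.

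Let $F_P$ be the gradient at $\bar x$ of $\sum w_b\psi_{ab}$, summed over the edges owned by $V_P$. In block $a$, the parent link and the child links each contribute a total norm of at most $w_a/\xi_a$, and they point in opposite directions. Thus
\[
\sum_P\|F_P\|^2\le2\Lambda\sum_aw_a^2\le950m^2\Lambda\ell\le4\beta mM .
\]
The local gradient at $i\in V_P$ is a common vector plus $nF_P/|V_P|$. At the other nodes it is that common vector. The gradients sum to zero, and centering does not increase $\|\cdot\|_\av$. Therefore the optimal gradients $y^{(j)}$ of mode $j$ satisfy
\[
\|y^{(j)}\|_\av^2\le\sum_P\frac n{|V_P|}\|F_P\|^2\le4mM .
\]

\myparagraph{Drift} Without noise, $x_t^*=\theta_t\bar x$, and $y_t^*$ is $\theta_t$ times the piecewise linear interpolation of the $y^{(j)}$. Both vanish at the ends of an episode. By \eqref{eq:X}, their changes per slot are at most $\sqrt2X/T\le\sigma/2$ and $6\sqrt{mM}X/T_0\le\zeta/2$, respectively.

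In a good episode of case (a), $\|v_a-\bar v_a\|\le2\ell\eta$. The noise changes only the common linear term, and by at most $30mX\sqrt\Lambda\,\ell\eta\le mX\kappa\eta$. It moves $x_t^*$ by a vector $\delta$ with $\|\delta\|\le X/(n\kappa^2)$, and it moves $y_{i,t}^*$ by $(\nabla^2f_{i,t}-\nabla^2f_t)\delta$. By \eqref{eq:X} and $T_0\le T\le n\kappa$, we have $\|\delta\|\le\min\{\sigma,X\}/4$ and $M\|\delta\|\le\zeta/4$. This gives \eqref{eq:drift} and the claim about the center block. Finally, $\|x_t^*\|\le2X\le R$ and $\|y_t^*\|_\av\le3MX\le MR$.

\subsection{Proof of Lemma \ref{lem:transfer}}\label{app:transfer}

We may assume that the right side of \eqref{eq:transfer} is finite. Put $U:=(Y,\Gamma)$. Given $(Z,U)$, draw independent copies $(h_k,v_k')$, $k=1,\dots,r$, from the conditional law of $(h,v')$. Let $v_k$ be the copy of $v$ contained in $h_k$, and put
\[
\cP_k:=\big(U,(h_l,Zv_l)_{l<k}\big).
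\]
Let $\nu_k$ be the uniform law on maps, conditioned on the values $Zv_l$ for $l<k$. Let $\mu_k$ be the law of $Z'v_k$ when $Z'\sim\nu_k$. Define
\begin{align*}
d_k&:=\E\,\KL\big(\law(Z\mid\cP_k)\,\|\,\nu_k\big),\\
\delta_k&:=\E\,\KL\big(\law(Zv_k\mid h_k,\cP_k)\,\|\,\mu_k\big).
\end{align*}
Then $d_1=I(Z;Y\mid\Gamma)\le H$. Expanding $\E\,\KL(\law(Z\mid h_k,\cP_k)\|\nu_k)$ by the chain rule in two ways gives
\[
d_k+I(Z;h_k\mid\cP_k)=\delta_k+d_{k+1}.
\]
All terms are finite, because $I(Z;h_k\mid\cP_k)\le I(Z;h\mid U)\le I(h;Y\mid Z,\Gamma)$. Summing over $k$ shows that for some $k\le r$,
\begin{equation}\label{eq:goodk}
\delta_k\le I(Z;h_k\mid\cP_k)+H/r .
\end{equation}
Fix this $k$.

Let $\tilde\mu_k$ be $\mu_k$ convolved with the noise, so that $\tilde\mu_k=\mu_k$ in case (b). Given $(h_k,\cP_k)$, compare the law of $(Zv_k,v_k')$ with that of a sample from $\mu_k$ and its noisy version. The first coordinates contribute $\delta_k$ to the expected relative entropy. By convexity, the conditional contribution of the second coordinates can only grow if we also condition on $Z$. It then equals $I(v';Y\mid Z,h,\Gamma)$, since the copies are independent given $(Z,U)$. Discarding the first coordinates gives
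\begin{multline}\label{eq:channel}
\E\,\KL\big(\law(v_k'\mid h_k,\cP_k)\,\|\,\tilde\mu_k\big)\\
\le\delta_k+I(v';Y\mid Z,h,\Gamma).
\end{multline}

Next we find a law $\pi$ that depends only on $\cP_k$ and satisfies
\begin{equation}\label{eq:ref}
\E\log\frac{d\tilde\mu_k}{d\pi}(v_k')\le\chi(r).
\end{equation}
In case (b), $\mu_k$ is either a point mass at some $Zv_l$ with $l<k$, or uniform on the remaining elements of $\cU$. Let $\pi$ be the average of these at most $r$ candidates. Then $d\mu_k/d\pi\le r$.

In case (a), let $E$ be the span of the $Zv_l$ with $l<k$. Put $d:=\dim E+1\le r$ and $\varsigma:=\eta/\sqrt q$. Write a vector $z$ as $z^\parallel+z^\perp$ with $z^\parallel\in E$ and $z^\perp\in E^\perp$. Under $\tilde\mu_k$, the following three quantities are independent: $z^\parallel$, which is Gaussian with covariance $\varsigma^2\Id$; the direction of $z^\perp$, which is uniform; and $\|z^\perp\|$, which is distributed as the length of a shifted Gaussian vector with covariance $\varsigma^2\Id$.

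The density of this length is the integral of a Gaussian density over a sphere. The absolute values of the coordinates of the unit normal sum to at least one, and each line parallel to an axis meets the sphere at most twice. The integral is therefore at most $2q/(\sqrt{2\pi}\varsigma)$. Hence $(z^\parallel,\|z^\perp\|)$ has density at most $2q(2\pi\varsigma^2)^{-d/2}$. Under the law $\pi$, let the direction of $z^\perp$ again be uniform and independent, and let $(z^\parallel,\|z^\perp\|)$ be $\mathcal N(0,\Id_d/r)$ with its last coordinate replaced by its absolute value. Then
\[
\frac{d\tilde\mu_k}{d\pi}(z)\le q\,(r\varsigma^2)^{-d/2}e^{r\|z\|^2/2}.
\]
Since $r\varsigma^2\le1$ and $\E\|v_k'\|^2\le2$, this proves \eqref{eq:ref}.

The information $I(h_k;v_k'\mid\cP_k)$ is at most the expected relative entropy of $\law(v_k'\mid h_k,\cP_k)$ with respect to $\pi$. By \eqref{eq:goodk}--\eqref{eq:ref},
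\begin{align*}
I(h;v'\mid U)&\le I(h_k;\cP_k\mid U)+I(h_k;v_k'\mid\cP_k)\\
&\le I(h_k;\cP_k\mid U)+I(h_k;Z\mid\cP_k)\\
&\quad+I(v';Y\mid Z,h,\Gamma)+H/r+\chi(r).
\end{align*}
The first two terms in the last bound sum to $I(h_k;Z,\cP_k\mid U)=I(h;Z\mid U)$. Now add $I(h;Y\mid\Gamma)$ to both sides. The left side becomes $I(h;v',Y\mid\Gamma)$. Since $Z$ is independent of $(h,\Gamma)$,
\[
I(h;Y\mid\Gamma)+I(h;Z\mid Y,\Gamma)=I(h;Y\mid Z,\Gamma).
\]
Together with $I(v';Y\mid Z,h,\Gamma)$, this gives $I(h,v';Y\mid Z,\Gamma)$, and \eqref{eq:transfer} follows.

\subsection{Proof of Lemma \ref{lem:hidden}}\label{app:hidden}

During phase $j$, the functions of group $V_P$ are determined by the tip labels of legs $1,\dots,j+1$ and by the maps that $V_P$ owns. They do not involve the maps $Z_{(j',1)}$ with $j'<j$. The functions of nodes outside the groups depend on those tip labels only.

\myparagraph{Records and batches} The \emph{records} are the messages and states produced in slots $1,\dots,T$. When messages are unrestricted, the records are the states only. By \eqref{eq:params}, the records contain at most $nT(K+1)\bar S\le H$ bits. We order the records of each phase so that each one is computed from earlier records, tip labels, and the functions of at most one group. We also split them into at most $2W$ consecutive \emph{batches}. In each batch, one of $V_1$ and $V_2$ is \emph{silent}, meaning that its functions are not used.

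For bounded messages, treat the storing of states as round $K+1$ of a slot. Cut the $T_0(K+1)$ rounds of a phase into at most $W$ windows of at most $\Delta$ rounds. In a window, the first batch consists of the records made in its $k$th round by nodes at distance at least $k$ from $V_2$, for all $k$. The second batch contains the rest, and each batch is listed chronologically. A record uses only earlier records of its own node and of neighbors, so the first batch never needs the second. No node of $V_2$ contributes to the first batch, and no node of $V_1$ contributes to the second.

For unrestricted messages and $\Delta>2K$, a state is determined by the earlier states and the current functions of the nodes within distance $K$. These nodes meet at most one group. Use windows of at most $k_0:=\lfloor(\Delta-1)/(2K)\rfloor$ slots. Since $k_0\ge\Delta/(4K)$, at most $W$ windows cover a phase. The first batch consists of the states stored in the $k$th slot of the window by nodes at distance more than $kK$ from $V_2$. It needs neither the second batch nor the functions of $V_2$. The nodes that contribute to the second batch are at distance at least $\Delta-k_0K>K$ from $V_1$, so $V_1$ is silent there.

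\myparagraph{Revealing labels} As we go through the records, we enlarge a set $\cR$ of revealed vertices, one vertex at a time and from the tips inward. Let $\cH$ be the set of the other vertices. An edge is \emph{inner} if both ends are in $\cH$, \emph{outer} if both are in $\cR$, and \emph{cut} otherwise. We use three rules.
\begin{itemize}
\item Before phase $j$, reveal the tips of legs $j$ and $j+1$ if they are not yet revealed.
\item Before each batch of phase $j$, inspect the cut edges of legs $j$ and $j+1$. If such an edge is not owned by the silent group, reveal one more vertex of its leg.
\item Between phases $j$ and $j+1$, reveal the rest of leg $j$.
\end{itemize}
The second rule acts on a leg at most $4W=\ell-2$ times. It therefore never turns an edge $(j,1)$ into a cut edge. The following facts hold whenever a record is made. All tip labels used so far are revealed. All maps that $V_3$ currently uses lie on inner edges. The one of $V_1$ and $V_2$ that is not silent owns no cut edge. The center is never revealed.

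Let $\Pi$ be the list of records so far, and let $\Zin$ be the maps on inner edges. Define
\[
\Phi:=I(v_\cH;\Pi,v_\cR\mid\Zin),
\]
which is initially zero.

\myparagraph{A record does not change $\Phi$} If a record uses the functions of $V_3$ or of no group, it is determined by $(\Pi,v_\cR,\Zin)$. Suppose that it uses the functions of $V_1$; the case of $V_2$ is the same. It is then determined by $(\Pi,v_\cR,\Zin)$ and the maps $Z^1_{\rm out}$ on the outer edges of $V_1$.

Given all labels, the maps are independent, and the law of each depends only on the labels at its two ends. Hence, given $(v_\cR,\Zin)$, the variable $Z^1_{\rm out}$ is independent of $v_\cH$ and the remaining maps taken together. The event that $\Pi$ equals a given list is an intersection of one event for each record. Each of these events is determined by $v_\cR$ and the maps of a single group. Since $V_1$ owns no cut edge, each event involves either only $Z^1_{\rm out}$ or only the remaining maps, once $(v_\cR,\Zin)$ is fixed. Conditioning on such a product event preserves independence. Thus $Z^1_{\rm out}$ is independent of $v_\cH$ given $(\Pi,v_\cR,\Zin)$, and the new record adds nothing to $\Phi$.

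\myparagraph{Revealing a vertex} Suppose that we reveal $b$, whose inner neighbor is $a$. Apply Lemma \ref{lem:transfer} with $Z$ the map of this edge, $v=v_a$, and $v'=v_b$. Let $h$ be the labels of $\cH\setminus\{b\}$, let $\Gamma$ be the other inner maps, and let $Y=(\Pi,v_\cR)$. The independence hypotheses hold by construction. In case (a), $\E\|v_b\|^2\le1+\ell\eta^2\le2$.

To bound $I(Z;Y\mid\Gamma)$, note that $v_\cR$ is independent of $\Zin$. Indeed, the maps on cut edges are uniform. In case (b) this makes $v_\cR$ independent of $(v_\cH,\Zin)$. In case (a) it makes the conditional law of $v_\cR$ depend only on the norms of the labels in $\cH$. The joint law of those norms does not depend on $\Zin$, because the noise is rotation invariant. Consequently $I(Z;Y\mid\Gamma)$ is at most the entropy of $\Pi$, which is at most $H$.

The two informations in \eqref{eq:transfer} are the new and the old value of $\Phi$. There are at most $\Lambda$ revelations, so $\Phi\le\Lambda(H/r+\chi(r))$ throughout.

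\myparagraph{The output} The output $x_{i,T}$ is computed from the same data as the state that node $i$ stores in slot $T$. Stop when that state is about to be recorded. The argument for records, which did not use the length of the new record, gives $I(v_\cH;x_{i,T}\mid\Pi,v_\cR,\Zin)=0$. Since $v_o$ is independent of $\Zin$,
\[
I(v_o;x_{i,T})\le I(v_\cH;\Pi,v_\cR,x_{i,T}\mid\Zin)=\Phi ,
\]
which proves \eqref{eq:hidden}.

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We use two standard facts. First, a cap $\{v:\langle v,z\rangle\ge\epsilon\}$ of the unit sphere in $\R^q$, with $\|z\|=1$, has measure at most $e^{-q\epsilon^2/2}$ \cite[Lemma 2.2]{ball}. Second, if every ball of radius $1/2$ contains $v_o$ with probability at most $\pi_0$, then Fano's inequality gives, for any estimate $\hat v$,
\begin{equation}\label{eq:fano}
\Pr\big[\|\hat v-v_o\|\le1/2\big]\le\frac{I(v_o;\hat v)+\log2}{\log(1/\pi_0)} .
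\end{equation}
Condition on the shared randomness and on the states at the end of slot $0$. Fix a node $i$, and let $\hat v$ be the center block of $x_{i,T}/X$. We show that \eqref{eq:fano} is at most $1/4$ if $c$ is small. In both cases the hypothesis forces $q\ge1$, so $p\le4\Lambda q\le\kappa q$. Also $\Lambda\le\kappa/5400$ by \eqref{eq:params}.

In case (a), a ball of radius $1/2$ meets the sphere within a cap with $\epsilon=\sqrt3/2$, so $\log(1/\pi_0)\ge3q/8$. The hypothesis gives $1\le\bar S\le cq^2/(n^3\kappa^4)$. Take $r=\lfloor q/(n\kappa^2)\rfloor\ge q/(2n\kappa^2)$. Then
\begin{align*}
\Lambda H/r&\le2n^3\kappa^4\bar S/q\le2cq,\\
\Lambda\chi(r)&\le\Lambda\log q+\frac{\Lambda q}{n\kappa^2}\Big(1+\frac12\log(2n^3\kappa^8)\Big)\le\frac q{50}.
\end{align*}
For small $c$, Lemma \ref{lem:hidden} gives $I(v_o;\hat v)\le q/16$. Moreover $\log2\le q/32$, so \eqref{eq:fano} is at most $1/4$. By Gaussian concentration, the episode fails to be good with probability at most $\Lambda e^{-q/2}\le1/4$.

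In case (b), maximality of $\cU$ and the cap bound give $|\cU|\ge\frac12e^{q/(72\ell^2)}$. Distinct elements of $\cU$ are more than $1$ apart, so we may take $\pi_0=1/|\cU|$. Since $\kappa\ge\Lambda\ell$, the hypothesis yields
\[
\log|\cU|\ge\frac p{288\Lambda\ell^2}-\log2\ge\frac{\Lambda\log(n\kappa\bar S)}{288c}-\log2 .
\]
With $r=\lceil H\rceil$, Lemma \ref{lem:hidden} gives $I(v_o;\hat v)\le4\Lambda\log(n\kappa\bar S)$. Again \eqref{eq:fano} is at most $1/4$ for small $c$.

In both cases, with probability at least $1/2$ the episode is good and $\|\hat v-v_o\|>1/2$. By Lemma \ref{lem:instance}, on this event $\|x_{i,T}-x_T^*\|\ge X/4$.

Now concatenate independent episodes. In any episode that is not good, replace all functions by $\frac m2\|x\|^2$. Every resulting sequence satisfies Assumptions \ref{as:convex} and \ref{as:drift}. Each episode is independent of the shared randomness and of the states at the end of its slot $0$. Therefore, at the midpoint $t$ of every episode,
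\[
\E\,\frac1n\sum_{i=1}^n\min\{\|x_{i,t}-x_t^*\|,X/4\}\ge X/8 .
\]
Apply the reverse Fatou lemma to the conditional expectations of these bounded variables given the functions. For some fixed sequence of functions, their limit superior is at least $X/8$. A root mean square dominates a mean, so the tracking error on this sequence is at least $X/8=c_2\beta\,\cE(\tau_0)/8$.

\subsection{Proofs of Theorems \ref{thm:short} and \ref{thm:long}}\label{app:upper}

We first argue in exact arithmetic and then account for rounding. Within a period, errors are measured from the solution $(x_t^*,y_t^*)$ of its first slot. Let $E$ be the error of $x$ at the start of a period, and let $E^+$ be the same quantity for the next period. The outputs during the period have error at most $E+s\sigma$.

\myparagraph{Theorem \ref{thm:short}, gradient steps} From \eqref{eq:short} and $\kappa\tau^2\ge1$ we have
\[
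s/N\le4\tau,\qquad1/N\le4\min\{1,\tau\},\qquad N\le\sqrt\kappa .
\]
Since $(1+z)^{-1/2}\le1-z/4$ on $[0,1]$, Lemma \ref{lem:item} gives $E^+\le(1-N^2/(4\kappa))E+s\sigma$. Hence
\begin{equation}\label{eq:G}
\limsup E\le4\kappa s\sigma/N^2\le16\tau\sigma\kappa/N .
\end{equation}

\myparagraph{Theorem \ref{thm:short}, multiplier steps} Write $\tilde x=x-x_t^*$, $\tilde u_i=u_i-x_t^*$, $\tilde y_i=y_i-y_{i,t}^*$, and $\tilde g_i=g_i-y_{i,t}^*$. Define
\[
V:=\rho\|\tilde x\|^2+\|\tilde y\|_\av^2/\rho,\qquad Q:=m\|\tilde x\|^2+\|\tilde y\|_\av^2/M .
\]
The optimality condition in Step 6 reads $\rho\tilde u_i+\tilde g_i=\rho\tilde x^{k-1}+\tilde y_i^{k-1}$, and the $\tilde y_i^{k-1}$ sum to zero. Squaring and averaging gives
\[
V^{k-1}=\rho\|\tilde u\|_\av^2+\|\tilde g\|_\av^2/\rho+\frac2n\sum_i\langle\tilde u_i,\tilde g_i\rangle .
\]
Strong convexity and cocoercivity give $2\langle\tilde u_i,\tilde g_i\rangle\ge m\|\tilde u_i\|^2+\|\tilde g_i\|^2/M$. Step 8 gives $\|\tilde x^k\|\le\|\tilde u\|_\av$ and $\|\tilde y^k\|_\av\le\|\tilde g\|_\av$. Thus $V^k+Q^k\le V^{k-1}$, and so $V^k+\sum_{l\le k}Q^l\le V^0$.

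Average these inequalities with the weights $\omega_k$, and use $\sum_{k\ge l}\omega_k\ge N^2\omega_l^2/4$. At the point formed in Step 10, convexity gives $V\le\sum_k\omega_kV^k$, and the Cauchy--Schwarz inequality gives $Q\le N\sum_l\omega_l^2Q^l$. At that point, therefore,
\[
G:=V+\frac N4Q\le V^0 .
\]
Put $m':=Nm/4$ and $M':=4M/N$. Let $a=\|\tilde x\|$ and $b=\|\tilde y\|_\av$ at the end of a period, so that $G=(\rho+m')a^2+(1/\rho+1/M')b^2$. In this branch $\rho\le M'$, and $\rho^2\ge mM=m'M'$, so $m'\le\rho$. By Young's inequality, the value of $G$ after the next period satisfies
\begin{align*}
G^+&\le\rho(a+s\sigma)^2+(b+s\zeta)^2/\rho\\
&\le G-\frac{m'a^2}2-\frac{b^2}{2M'}+3s^2\Big(\frac{\rho^2\sigma^2}{m'}+\frac{M'\zeta^2}{\rho^2}\Big)\\
&\le\Big(1-\frac{m'}{4\rho}\Big)G+\frac{6s^2\rho^2\sigma^2}{m'} .
\end{align*}
The last line uses $\zeta=\rho^2\sigma/\sqrt{m'M'}$. Since $a^2\le G/\rho$,
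\begin{equation}\label{eq:M}
\limsup a\le5\rho s\sigma/m'\le80\tau\sigma\rho/m .
\end{equation}
The outputs during the next period have error at most $a+2s\sigma$.

By \eqref{eq:G}, \eqref{eq:M}, and the test in Step 1, the tracking error is at most $80\tau\sigma\min\{4\kappa/N,\rho/m\}+2s\sigma$. We have $\rho/m=\kappa^{1/4}\sqrt{\zeta/(m\sigma)}$ and $s\sigma\le4\tau\sqrt\kappa\,\sigma\le4\cE(\tau)$. The error is therefore at most $C\cE(\tau)$.

\myparagraph{Theorem \ref{thm:long}} With \eqref{eq:long}, we have $s\le11\sqrt\kappa\,\tau$, and the factor in \eqref{eq:item} is at most $1/4$. In part (b), if the model is $f_{i,t}$ itself, a period reduces the error to at most $E/4$. In part (a), the minimizer of the averaged model is the Newton point of $f_t$ at $x$, which lies within $LE^2/(2m)$ of $x_t^*$. The new error is then at most $E/4+5LE^2/(8m)$. This is at most $E/2$ whenever $LE\le2m/5$.

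Allowing an extra $s\sigma$ for rounding, we get $E^+\le E/2+2s\sigma$ in both parts. In part (a), the condition $LE\le2m/5$ holds initially and is preserved, because $2Ls\sigma\le m/5$. Hence $\limsup E\le4s\sigma$, and the tracking error is at most $5s\sigma\le55\sqrt\kappa\,\tau\sigma$.

\myparagraph{Rounding} Fix all parameters other than $p$. By Assumption \ref{as:drift} and the recursions above, the estimates and dual variables stay in a ball whose radius does not depend on $p$. A period consists of linear combinations, gradient evaluations, and proximal maps. Their number and their Lipschitz constants do not depend on $p$, so all intermediate vectors also stay in such a ball. A ball of radius $R'$ in a $d$-dimensional normed space has an $\epsilon$-net with at most $(1+2R'/\epsilon)^d$ points.

Round each transmitted or stored vector to such a net, which takes $O(p)$ bits. Round a stored Hessian to a net in operator norm, which takes $O(p^2)$ bits. In Theorem \ref{thm:long}(b), store the rounded gradient at every point of the vector net, which takes $2^{O(p)}$ bits. Each operation is then off by $O(\epsilon)$, and so is the result of a period. All nodes use the same rounded averages, so their copies of $x$ agree. The dual variables are recentered in Step 8, so their mean stays $O(\epsilon)$ and does not accumulate. For a small $\epsilon$ that does not depend on $p$, the effect on the recursions is at most that of doubling $\sigma$ and $\zeta$. By induction the iterates remain bounded, and both theorems follow.

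\end{document}
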